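# When Hierarchical Inputs Require Depth: A Dichotomy at the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks are often said to owe their advantage to hierarchical structure in the data. We ask which hierarchical input distributions really require depth. We consider data in which a label is expanded recursively, by an arbitrary random rule, into $N$ observed symbols. For every mixing rule that is not exactly at the Kesten–Stigum threshold, we prove a dichotomy. Either a single neuron predicts the label with constant advantage, or predicting it with advantage $N^{-c}$ is $\mathsf{NC}^1$-hard. In the second case no network of constant depth and polynomial size succeeds, unless $\mathsf{TC}^0=\mathsf{NC}^1$. This proves the hardness conjectured by Moitra, Mossel and Sandon for every ergodic broadcast process below the threshold. Without any complexity assumption, we also show that in the second case two-layer networks need width or weights $\exp(N^{\Omega(1)})$ to reach nontrivial square loss. Both bounds come from one theorem: every circuit of small logarithmic depth can be hidden in a typical input, with each symbol depending on a constant number of the circuit's input bits.

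## 1 Introduction

What a neural network can learn depends on the structure of its inputs. Shi, Wei and Liang (2022) made this precise for inputs composed of patterns. When the relevant patterns are individually correlated with the label, gradient descent on a two-layer network finds them and outperforms fixed features. Their data model has one level of patterns, and they identify hierarchical data as the important case that it leaves out.

In hierarchical data a label generates parts, the parts generate smaller parts, and only the last level is observed. Models of this kind were proposed to explain the benefit of depth (Mossel, 2016; Cagnetta et al., 2024), and deep networks provably learn some of them (Ren et al., 2026). The matching lower bounds have been missing. A deep generating process does not by itself call for a deep predictor: each observed symbol usually retains some correlation with the label, and a shallow network might accumulate these correlations. This raises two questions. *For which hierarchical inputs are shallow features enough? When they are not enough, can a few more layers help?*

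We answer both, for the task of beating a blind guess. The main parameter is the growth rate $\rho$, per level, of the total squared correlation between the label and the individual input symbols. The value $\rho=1$ is the Kesten–Stigum threshold. One neuron suffices when $\rho>1$. One periodic neuron suffices when part of the label is an exact modular sum of the inputs, which we call a checksum.

Our main result is that, away from $\rho=1$, these are the only shortcuts. If $\rho<1$ and there is no checksum, any nontrivial predictor can be used to evaluate arbitrary Boolean formulas. No constant number of layers is then enough, unless $\mathsf{TC}^0=\mathsf{NC}^1$. For two layers the same reduction gives an unconditional lower bound. The rule needs no algebraic structure, may have hard constraints, and may generate correlated siblings.

These results support the following principle: *hierarchical inputs require depth precisely when the label is invisible to sums of the input coordinates, whether real or modular.*

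## 2 Related Work

**Input Structure and Hierarchical Learning.** Daniely and Malach (2020), Shi et al. (2022) and Medvedev et al. (2026) show how suitable input distributions make hard targets learnable. Daniely (2026) and Ren et al. (2026) give learning guarantees for deep networks on hierarchical models. The latter treat the Random Hierarchy Model of Cagnetta et al. (2024), which is conjectured to separate deep from shallow networks. Mossel (2016) proves lower bounds on tree models for restricted classes of algorithms. Our lower bounds concern what a network can represent, so they hold for every training method.

**Broadcasting on Trees.** When siblings are conditionally independent, linear statistics detect the root above the threshold (Kesten and Stigum, 1966) and fail below it (Mossel and Peres, 2003). Below it the root may still be recoverable (Mossel, 2001), though not under heavy noise at the leaves (Janson and Mossel, 2004).

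The closest work is that of Moitra, Mossel and Sandon (2020). They construct a 16-symbol process below the threshold for which detection is $\mathsf{NC}^1$-hard, and conjecture that hardness holds throughout this regime. Koehler and Mossel (2022) prove that low-degree polynomials fail when the second eigenvalue is zero. Huang and Mossel (2024, 2025) extend this to the whole regime below the threshold, reaching degree $N^{\Omega(1)}$. We prove the conjectured hardness. A low-degree bound of their type follows as a special case of Theorem 4.

**Randomized Encodings.** Hiding a computation in a random instance goes back to Barrington (1989) and Kilian (1988), who use products in a group. Encodings of constant locality were developed by Applebaum, Ishai and Kushilevitz (2006). Those works design the output distribution, whereas ours is prescribed by the data model. To pass from our encoding to two-layer networks we use the method of Babai, Nisan and Szegedy (1992) and Håstad and Goldmann (1991).

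## 3 Problem Setup

Fix an alphabet $\Sigma$ of size $q\ge2$ and an arity $b\ge2$. A *rule* assigns to each $s\in\Sigma$ a distribution $R(s,\cdot)$ on $\Sigma^b$. The label sits at the root of a $b$-ary tree. Each node with symbol $s$ independently draws the tuple of its children from $R(s,\cdot)$. The input $X$ consists of the $N=b^\ell$ symbols at depth $\ell$. The rule is fixed while $\ell$ grows, and all constants may depend on it.

Let $V_h=[b]^h$ be the nodes at depth $h$. Let $P_s^h$ be the law of their symbols given root $s$, and let $\Omega_s^h$ be its support. For $v\in V_h$ put $M_v(s,x)=P_s^h(X_v=x)$, so that $M_{vv'}=M_vM_{v'}$. Define
$$
\gamma_v=\max_{s,t}\|M_v(s,\cdot)-M_v(t,\cdot)\|_1,\qquad
\Gamma_h=\sum_{v\in V_h}\gamma_v^2,\qquad
\rho=\lim_{h\to\infty}\Gamma_h^{1/h}.
$$
The limit exists because $\gamma_{vv'}\le\gamma_v\gamma_{v'}/2$.

A *checksum at depth $h$* is a family of maps $\phi,\phi_v:\Sigma\to\mathbb R/\mathbb Z$, with $\phi$ nonconstant, such that
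$$
\phi(s)=\sum_{v\in V_h}\phi_v(X_v)\qquad\text{for all }s\in\Sigma,\ X\in\Omega_s^h .
$$

The lower bounds use three assumptions.

- **(A0)** Mixing: for some $k$, every $M_v$ with $v\in V_k$ has positive entries.
- **(A1)** Weak correlations: $\rho<1$.
- **(A2)** At some depth there is no checksum.

*Example 1 (broadcast processes).* Let $R(s,\cdot)=M(s,\cdot)^{\otimes b}$ for an irreducible aperiodic chain $M$. Then (A0) holds, and $\rho=b\lambda^2$, where $\lambda$ is the second largest modulus of an eigenvalue. (A2) is automatic, since a constant configuration belongs to $\Omega_s^k$ for every $s$.

*Example 2 (group products).* Let $\Sigma$ be a finite group, and let the children of $s$ be a uniform pair with product $s$. Then (A0) holds and $\rho=0$. Up to an additive constant, the map $\phi$ in a checksum is a homomorphism. So (A2) holds for $A_5$ and fails for $\mathbb Z_2$.

*Example 3 (random hierarchies).* Draw $qm$ distinct tuples uniformly from $\Sigma^b$ and give $m$ of them to each symbol. Let $R(s,\cdot)$ be uniform on the tuples of $s$. This is the rule of the Random Hierarchy Model. The input determines the label exactly.

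### 3.1 Networks

A network receives the one-hot encoding $e(X)\in\{0,1\}^{V_\ell\times\Sigma}$. A *neuron* is a function $\psi(\langle a,e(X)\rangle)$. The *advantage* of a predictor $g$ with values in $[0,1]$ is
$$
\operatorname{adv}(g)=\max_{s,t}\ (\mathbb E_sg-\mathbb E_tg),
$$
where $\mathbb E_s$ is expectation under $P_s^\ell$. If a classifier beats the best blind guess by $\epsilon$, under any prior, then the indicator of one of its outputs has advantage at least $\epsilon$. Depth $O(\log N)$ always suffices for optimal prediction with sum and product units, by belief propagation.

$\mathsf{TC}^0$ consists of the functions with threshold circuits of constant depth and polynomial size. It contains constant-depth ReLU networks of polynomial size and bit length, and constant-depth log-precision transformers (Merrill and Sabharwal, 2023). $\mathsf{NC}^1$ consists of the functions with fan-in-two Boolean circuits of logarithmic depth. Both classes are non-uniform here. They are widely believed to differ.

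## 4 Main Results

**Provable Guarantee for One Neuron.** We begin with the easy side, which is the classical Kesten–Stigum argument adapted to general rules.

**Theorem 1.** *Suppose that $\rho>1$ or that (A2) fails. Then for every $\ell$ there is a single neuron, with a step or cosine activation, whose advantage is $\Omega(1)$.*

**Hiding Circuits in the Inputs.** An *$r$-local sampler* is a random map $G:\{0,1\}^n\to\Sigma^N$ such that, in every realization, each output symbol depends on at most $r$ input bits. Write $\chi^2(Q\|P)=\sum_X(Q(X)-P(X))^2/P(X)$. The following is our main theorem.

**Theorem 2.** *Assume (A0)–(A2). There are constants $r\in\mathbb N$ and $c\in(0,1)$ with the following property. Let $\ell\ge1/c$, let $s_0,s_1\in\Sigma$, and let $F:\{0,1\}^n\to\{0,1\}$ have a fan-in-two circuit of depth at most $c\ell$. Then some $r$-local sampler $G$ satisfies*
$$
\chi^2\big(\operatorname{law}G(w)\,\big\|\,P^\ell_{s_{F(w)}}\big)\le N^{-2c}\qquad\text{for every }w\in\{0,1\}^n .
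$$

Thus $G(w)$ looks like an ordinary example whose label is $F(w)$, although each of its symbols reads only $r$ bits of $w$. The work of evaluating $F$ is left to the predictor.

**Lower Bound for Constant Depth.**

**Theorem 3.** *Assume (A0)–(A2), let $\ell\ge1/c$, and let $g:\Sigma^N\to\{0,1\}$ have advantage at least $2N^{-c}$. Then every fan-in-two circuit of depth at most $c\ell$ is computed exactly by one threshold gate applied to $\operatorname{poly}(N)$ copies of $g$, each composed with an $r$-local map. Hence, if threshold circuits of constant depth and polynomial size attain this advantage for all large $\ell$, then $\mathsf{TC}^0=\mathsf{NC}^1$.*

Theorems 1 and 3 give the dichotomy for every mixing rule with $\rho\ne1$. By Example 1, **detection is $\mathsf{NC}^1$-hard for every ergodic broadcast process with $b\lambda^2<1$**. The complexity assumption cannot be avoided, because in Examples 2 and 3 the label is computable in $\mathsf{NC}^1$.

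**Unconditional Lower Bound for Two Layers.** Consider predictors
$$
g(X)=g_0(e(X))+\sum_j\psi_j(\langle a_j,e(X)\rangle),
$$
where $g_0$ is a polynomial and the $a_j$ are arbitrary real vectors. Biases and output weights are absorbed into the $\psi_j$. Let $\mathcal V(g)$ be the sum, over $j$, of the total variation of $\psi_j$ on the interval spanned by its arguments.

**Theorem 4.** *Assume (A0)–(A2). There is $c'>0$ such that the following holds for all large $\ell$ and all $s,t\in\Sigma$. Let $y=\pm1$ be uniform, with $X\sim P_s^\ell$ if $y=1$ and $X\sim P_t^\ell$ otherwise. If $\deg g_0\le N^{c'}$, then*
$$
\mathbb E\,(y-g(X))^2\ \ge\ 1-N^{-2c}-\mathcal V(g)\,e^{-N^{c'}} .
$$

The zero predictor has loss 1. A two-layer ReLU network whose width and weights are at most $B$ has $\mathcal V(g)\le2B^3N$. It therefore needs $B=\exp(N^{\Omega(1)})$ to improve on the zero predictor by a constant.

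**Random Hierarchies.** The assumptions hold for most random rules with enough productions.

**Proposition 5.** *The rule of Example 3 satisfies (A0)–(A2) with probability at least $1-O(q^2b\log b/m)$, where the implied constant is absolute.*

This covers, for instance, the maximal choice $m=q^{b-1}$ with $b\ge4$ and $q$ large. Appendix D also treats rules that vary by level.

**Scope.** The case $\rho=1$ remains open. Our constants are very poor, so the results are asymptotic. We make no new claim about training deep networks.

## 5 Proof Sketches

We sketch Theorem 2 here. Complete proofs of all results are in Appendices A–D.

**Overall Intuition.** We run the generating process for all circuit inputs $w$ at once, using shared randomness. Each node then carries a function of $w$, and the root carries $s_{F(w)}$. We are free to choose how the runs are coupled, and we use this freedom to make the functions simpler at each stage. It suffices to turn a function of $2r$ bits into functions of $r$ bits, because $r$ gates of a circuit are determined by $2r$ gates of the previous layer.

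**Thinning.** Describe a function as a constant background together with disjoint exceptional subcubes, called patches. If there are many patches, mixing lets us arrange that at every descendant node some patch agrees with the background and disappears. This reduces their number to a constant. A constant number of patches of constant codimension involve only a constant number of bits. It remains to lower the codimensions.

**Enlarging a Patch.** Surround a patch by a cube of its translates. Call a coloring of this cube *balanced* if each symbol occurs equally often at even and odd vertices. With the help of spare copies of the cube, a balanced coloring can be tiled by monochromatic edges. Each edge is a patch of smaller codimension. Making the coloring balanced at all nodes is a linear problem over the integers, and (A2) is what makes it solvable.

**The Remaining Correlation.** Exact balance is generally impossible, since a node $v$ retains a signal of size $\gamma_v$ about the root. We carry this signal by inserting, with probability $O(\gamma_v)$, a patch that is no simpler than the original. Errors made on such a rare event contribute only $O(\gamma_v^2)$ in $\chi^2$. This second-moment effect also underlies the result of Janson and Mossel (2004). The unsimplified part of the error is thus multiplied by $O(\Gamma_H)$ every $H+O(1)$ levels, and under (A1) it dies out geometrically.

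# Appendix

## A Complete Proof for Hiding Circuits in the Inputs

**Notations.** For a signed measure $\mu$ on $\Sigma^{V_h}$, let $e(\mu)=\sum_X\mu(X)e(X)$. This is the list of its single-node marginals. For a row vector $u\in\mathbb R^\Sigma$, let $P_u^h=\sum_yu(y)P_y^h$. To *continue* a law on $\Sigma^{V_h}$ is to run the generating process independently below each node of $V_h$.

We use the following *substitution property*. In a labeled tree of positive probability, the subtree below a node with symbol $x$ can be replaced by any tree of positive probability with root $x$ and the same height.

In a checksum, the partial sum below a node therefore depends only on that node's symbol. So a checksum at one depth gives a checksum at every smaller depth. Positivity in (A0) passes to all larger depths. We may thus fix $k\ge1$ such that $M_v$ is positive for every $v$ of depth at least $k$, and there is no checksum at depth $k$.

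### A.1 Sources and Errors

Fix the input set $\{0,1\}^n$. The locality $r$ is chosen in Section A.6. A *source of height $\ell$* is a map $S$ from inputs to laws on $\Sigma^{V_\ell}$. Its error is
$$
\operatorname{err}(S)=\min\Big\{1,\ \min_G\max_w\log\big(1+\chi^2(\operatorname{law}G(w)\,\|\,S(w))\big)\Big\},
$$
where $G$ ranges over $r$-local samplers. The inner minimum is attained, by compactness and lower semicontinuity.

For $\sigma:\{0,1\}^n\to\Sigma$, let $\operatorname{err}_\ell(\sigma)$ be the error of $w\mapsto P^\ell_{\sigma(w)}$. If $\sigma$ depends on at most $r$ bits, this error is zero: draw one sample for each root symbol and select among them by $\sigma(w)$.

**Lemma 6 (Composition).** *Suppose $S(w)=\mathbb E_\omega\bigotimes_vS_{\omega,v}(w)$, where $\omega$ takes finitely many values and its law does not depend on $w$. Then*
$$
\operatorname{err}(S)\le\max_\omega\sum_v\operatorname{err}(S_{\omega,v}).
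$$

*Proof.* We may assume the right side is less than 1. Draw $\omega$, and run optimal samplers for the $S_{\omega,v}$ independently. The result is $r$-local. The quantity $1+\chi^2(Q\|P)=\sum Q^2/P$ is multiplicative over products and jointly convex in $(Q,P)$. ∎

### A.2 Integer Cancellation

**Lemma 7.** *Let $h\ge2k$, let $s,t,t'\in\Sigma$, and let $X\in\Omega_t^h$ and $X'\in\Omega_{t'}^h$. There is $z:\Omega_s^h\to\mathbb Z$ of total mass zero with $e(z)=e(X')-e(X)$.*

*Proof.* The vectors $e(z)$ form a subgroup of $\mathbb Z^{V_h\times\Sigma}$. Suppose it misses $e(X')-e(X)$. Characters separate the points of an abelian group, so some homomorphism to $\mathbb R/\mathbb Z$ vanishes on the subgroup but not on this vector. This gives a function $\Phi(Y)=\sum_v\phi_v(Y_v)$ that is constant on $\Omega_s^h$ and satisfies $\Phi(X)\ne\Phi(X')$.

Take a node at depth $h-k\ge k$. Every symbol $x$ can occur there when the root is $s$. By substitution, the part of $\Phi$ below this node is constant on $\Omega_x^k$. Since there is no checksum at depth $k$, the constant does not depend on $x$. Summing over the nodes at depth $h-k$ gives $\Phi(X)=\Phi(X')$, a contradiction. ∎

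### A.3 Small Shifts of the Marginals

The next lemma shifts the marginals on a chosen set of inputs, at a cost quadratic in the shift.

**Lemma 8.** *There is $C_0\ge1$, independent of $r$ and $n$, with the following property. For every $u\in\mathbb R^\Sigma$ with $\sum_yu(y)=0$ and $\|u\|_1\le1/C_0$, there are laws $\widetilde P_{y,u}$ on $\Omega_y^{3k}$, for $y\in\Sigma$, such that*
$$
e(\widetilde P_{y,u})=e(P_y^{3k})+e(P_u^{3k}).\tag{1}
$$
*Moreover, let $\tau:\{0,1\}^n\to\Sigma$, $A\subseteq\{0,1\}^n$ and $\ell\ge3k$. Let $S(w)$ be $\widetilde P_{\tau(w),u}$ continued to height $\ell$ if $w\in A$, and let $S(w)=P^\ell_{\tau(w)}$ otherwise. Then*
$$
\operatorname{err}(S)\le C_0\max_{\pi:\Sigma\to\Sigma}\operatorname{err}_{\ell-k}(\pi\circ\tau)
+C_0\|u\|_1^2\max_{\pi:\{0,1\}\to\Sigma}\operatorname{err}_{\ell-3k}(\pi\circ1_A).\tag{2}
$$

*Proof.* Fix $o\in\Sigma$. Draw $Y^y\sim P_y^k$ independently for all $y\in\Sigma$. Call $v\in V_k$ *quiet* if $Y_v^y=o$ for every $y$. This event has probability $p_v=\prod_yM_v(y,o)>0$.

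The vector $uM_v$ has sum zero. By Lemma 7 and linearity, there is a signed measure $E_v$ on $\Omega_o^{2k}$, of mass zero and linear in $u$, with
$$
e(E_v)=e(P^{2k}_{uM_v})/p_v .
$$
Hence $|E_v|\le\delta P_o^{2k}$ pointwise, where $\delta=C\|u\|_1$ for a constant $C$. For $C_0$ large we have $\delta\le1/2$.

To sample $\widetilde P_{y,u}$, use $Y^y$ at depth $k$. Below each quiet node $v$ use $P_o^{2k}+E_v$, and below the other nodes use the true process, independently across nodes. This law is supported on $\Omega_y^{3k}$. Its marginals below $v$ are shifted by $p_ve(E_v)$, which proves (1).

For (2), apply Lemma 6 with $\omega=(Y^y)_y$. A node that is not quiet carries the function $w\mapsto Y_v^{\tau(w)}$, and is covered by the first term.

At a quiet node, let $P$ and $E$ be the continuations of $P_o^{2k}$ and $E_v$. The source is $P+1_A(w)E$, and still $|E|\le\delta P$. We may assume $\delta>0$. Write
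$$
P+1_A(w)E=(1-\delta)P+\delta S'(w),\qquad S'(w)=P+1_A(w)E/\delta .
$$
Here $S'(w)$ is a probability law and $S'(w)\le2P$.

Let $\epsilon$ be the second maximum in (2). Draw one depth-$2k$ configuration for the inputs in $A$ and one for the remaining inputs. Lemma 6 then gives $\operatorname{err}(S')\le b^{2k}\epsilon$. There are two cases.

If $b^{2k}\epsilon<1$, some sampler has laws $Q'(w)$ with $\chi^2(Q'(w)\|S'(w))\le2b^{2k}\epsilon$. Use it with probability $\delta$, and otherwise sample from $P$. Since $(1-\delta)P\ge S'/4$, the resulting divergence is
$$
\sum\frac{\delta^2(Q'-S')^2}{(1-\delta)P+\delta S'}\le4\delta^2\chi^2(Q'\|S')\le8b^{2k}\delta^2\epsilon .
$$

If $b^{2k}\epsilon\ge1$, always sample from $P$. The divergence is at most $\sum E^2/(P/2)\le2\delta^2$, so the same bound holds.

Summing over the $b^k$ nodes proves (2). ∎

### A.4 Thinning

In this section and the next, fix any map $\mathbf g:\{0,1\}^n\to W$, where $W=\{0,1\}^{2r}$. For $f:W\to\Sigma$, abbreviate $\operatorname{err}_\ell(f\circ\mathbf g)$ to $\operatorname{err}_\ell(f)$. All couplings are constructed on $W$ and pulled back through $\mathbf g$.

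A *patch system* for $f$ is a family of disjoint subcubes of $W$ such that $f$ is constant on each of them and on the complement of their union. This complement is the *background*. If it is empty, assign it an arbitrary value. The *codimension* of a patch is the number of coordinates it fixes.

We use *stratified sampling* from a finite law $P$ for $a$ objects. Split the unit circle $\mathbb R/\mathbb Z$ into half-open arcs of lengths $P(X)$ and draw a uniform point $U$. Give object $i$ the configuration whose arc contains $U+i/a$. Each object has law $P$, and each $X$ is always given to at least $\lfloor aP(X)\rfloor$ objects.

Let $p$ be the least positive probability in any of the laws $P_y^k$, and put $J=\lceil q/p\rceil$. A patch system is *small* if it has at most $J$ patches.

**Lemma 9.** *Let $h'=k2^{2r}$, and let $\mathcal A$ be a patch system for $f$. For $\ell\ge h'$,*
$$
\operatorname{err}_\ell(f)\le b^{h'}\max_\tau\operatorname{err}_{\ell-h'}(\tau),
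$$
*where $\tau$ ranges over the functions that have a small patch system contained in $\mathcal A$.*

*Proof.* Give the background, of value $s$, one sample $X\sim P_s^k$. For each $y$, give the patches of value $y$ a stratified sample from $P_y^k$. Every point of $W$ then has the correct law. Each node $v\in V_k$ carries a function with patch system $\mathcal A$.

Suppose $|\mathcal A|>J$. Then some value $y$ has at least $1/p$ patches, so these receive every configuration in $\Omega_y^k$. Since $M_v(y,X_v)>0$, one of them has symbol $X_v$ at $v$. For the function at $v$, that patch can be absorbed into the background.

Repeat the construction independently below each node. There are at most $2^{2r}$ patches, so after $2^{2r}$ repetitions all systems are small. Apply Lemma 6. ∎

### A.5 Enlarging a Patch

By (A1), fix $H\ge2k$ with $\Gamma_H\le1/(16C_0^2)$. From now on $h=H+3k$.

**Lemma 10.** *There are constants $j_0,C_1\ge1$, independent of $r$ and $n$, with the following property. Let $\mathcal A$ be a small patch system for $f$, and let $A\in\mathcal A$ have codimension $j\ge j_0$. Define two classes of functions on $W$:*

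- *$\mathcal T$: those with a patch system consisting of $\mathcal A\setminus\{A\}$ and any number of subcubes of codimension less than $j$;*
- *$\mathcal U$: those with a patch system consisting of one subcube of codimension $j$.*

*Then for $\ell\ge h$,*
$$
\operatorname{err}_\ell(f)\le C_1\max_{\tau\in\mathcal T}\ \max_{\ell-h\le\ell'\le\ell}\operatorname{err}_{\ell'}(\tau)
+\frac14\max_{\tau\in\mathcal U}\operatorname{err}_{\ell-h}(\tau).\tag{3}
$$

*Proof.* Let $s$ be the background value and $t$ the value on $A$. We use two integers: $d\ge2$, chosen in Step 5, and $\beta$, chosen in Step 2 as a function of $d$. Both are taken large enough for all pairs $s,t$. Put $j_0=J+d+\beta$.

*Step 1: cells and bridges.* For each other patch, reserve a coordinate that it and $A$ fix to opposite values. Choose $d+\beta$ unreserved coordinates fixed by $A$. Flipping subsets of them produces disjoint translates $A_{x,y}$ of $A$, indexed by $x\in\{0,1\}^d$ and $y\in\{0,1\}^\beta$, with $A_{0,0}=A$. Call these *cells*.

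The cells avoid the other patches, so $f=s$ on every cell except $A$. Two cells whose indices differ in one bit form a subcube of codimension $j-1$.

The *core* consists of the cells with $y=0$. A core cell is even or odd according to the parity of $x$. For $i\in[\beta]$, *bridge $i$* consists of the cells whose index $y$ is the $i$th unit vector.

Fix an odd core cell $A'$. Apart from $A$ and $A'$, the core has $K=2^{d-1}-1$ even cells and $K$ odd cells, which we call *helpers*. Number each of the two groups from 1 to $K$ uniformly at random.

We choose one of two modes by a fair coin. Mode I assigns a configuration of depth $H$ to each point of $W$, and mode II assigns one of depth $h$. In both modes, at the relevant depth:

- points outside the core and bridges that have the same value $y$ of $f$ share one sample from $P_y$;
- the bridges receive a stratified sample from $P_s$, one configuration per bridge;
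- each core cell $B$ receives one configuration $X^B$, specified below, and
$$
\sum_{B\text{ even}}e(X^B)=\sum_{B\text{ odd}}e(X^B).\tag{4}
$$

Let $\tau_v:W\to\Sigma$ be the resulting function at a node $v$ of that depth.

*Step 2: condition (4) implies $\tau_v\in\mathcal T$.* Take $\beta$ so large that, in either mode, every configuration in the support of $P_s$ is given to at least $2^{d-1}$ bridges. Fix $v$. Since $M_v$ is positive, each symbol is the value of $\tau_v$ on at least $2^{d-1}$ bridges.

By (4), the even and odd core cells can be paired so that paired cells have the same value of $\tau_v$. Give each pair its own bridge of that value. Join each cell of the pair to the cell of this bridge with the same index $x$.

What remains of the bridge is a $d$-cube of cells with two vertices of opposite parity removed. This graph has a perfect matching, because deleting those vertices from a Hamiltonian cycle of the cube leaves paths with an even number of vertices each. Unused bridges also have perfect matchings.

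The core and bridges are thus partitioned into subcubes of codimension $j-1$ on which $\tau_v$ is constant. It is also constant on each other patch and on the rest of the background. Hence $\tau_v\in\mathcal T$.

*Step 3: mode I.* Give $A$ a sample $X\sim P_t^H$ and give $A'$ a sample $X'\sim P_s^H$. Fix a choice of $z$ from Lemma 7 for each pair $X,X'$, and write it as
$$
z=\sum_{i=1}^{L_1}(\delta_{Y_i}-\delta_{Y_i'}),\qquad Y_i,Y_i'\in\Omega_s^H,
$$
where $\delta_Y$ is a point mass. By padding with equal pairs, we may take $L_1\ge1$ to be a constant. Give $Y_i$ to even helper $i$ and $Y_i'$ to odd helper $i$. Give $X'$ to all the remaining helpers. Then (4) holds.

Now extend to depth $h$, independently below each $v\in V_H$. On even helper 1, use the laws $\widetilde P_{\cdot,u_v}$ of Lemma 8, with
$$
u_v=2\big(M_v(t,\cdot)-M_v(s,\cdot)\big).
$$
This is allowed because $\|u_v\|_1\le2\gamma_v\le1/C_0$. Everywhere else use the true process.

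Let $\mu_i,\mu_i'$ be the resulting depth-$h$ laws of even and odd helper $i$. They are supported on $\Omega_s^h$ and do not depend on $d$, $\beta$ or the numbering. For $i>L_1$ they equal $P_s^h$. Put
$$
\Delta=\sum_{i\le L_1}(\mu_i-\mu_i').
$$
The sum of the laws of the even core cells, minus that of the odd core cells, is $P_t^h-P_s^h+\Delta$. Had we used the true process on every cell, its marginals would vanish by (4). By (1), the shifts add $e(P^{3k}_{u_v})$ below each $v$. Together these make up $2e(P_t^h-P_s^h)$. Therefore
$$
e(\Delta)=e(P_t^h-P_s^h).\tag{5}
$$

*Step 4: mode II.* Give $A$ a sample $X\sim P_t^h$ and give $A'$ a sample $X'\sim P_s^h$. Let $z_0=z_0(X,X')$ be given by Lemma 7. Then $e(\mathbb Ez_0)=-e(P_t^h-P_s^h)$. By (5), the vector $-\Delta-\mathbb Ez_0$ lies in
$$
\Big\{z\in\mathbb R^{\Omega_s^h}:\ \sum_Yz(Y)=0,\ e(z)=0\Big\}.
$$
This space is defined by integer equations, so it has a basis of integer vectors. Expand the vector in that basis and round each coefficient up or down at random, without bias. This gives a bounded random integer vector $z_1$ in the space, with mean $-\Delta-\mathbb Ez_0$.

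The integer vector $z=z_0+z_1$ has mass zero and satisfies
$$
e(z)=e(X')-e(X),\qquad\mathbb Ez=-\Delta .
$$
As in Step 3, distribute it over a constant number $L_2$ of helper pairs. Their laws $\nu_i,\nu_i'$ are supported on $\Omega_s^h$, do not depend on $d$, $\beta$ or the numbering, and satisfy $\sum_{i\le L_2}(\nu_i-\nu_i')=-\Delta$.

Give all remaining helpers one common sample from a law $\nu$ on $\Omega_s^h$, to be chosen next. Then (4) holds.

*Step 5: every point has the correct law.* Set
$$
\nu=P_s^h+\frac{(L_1+L_2)P_s^h-\sum_{i\le L_1}\mu_i-\sum_{i\le L_2}\nu_i}{K-L_2}.
$$
This has mass one and is supported on $\Omega_s^h$. The numerator does not depend on $d$. Choose $d$ so large that $K>L_1+L_2$ and $\nu\ge0$.

Summed over both modes and all $K$ indices, the laws of the even helpers total
$$
\sum_{i\le L_1}\mu_i+(K-L_1)P_s^h+\sum_{i\le L_2}\nu_i+(K-L_2)\nu=2KP_s^h .
$$
The odd total is the same, since the discrepancies $\Delta$ and $-\Delta$ cancel. The mode and the numbering are uniform, so every helper cell has law exactly $P_s^h$. All other points have the correct law in each mode separately.

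*Step 6: the error.* Continue to height $\ell$. Apply Lemma 6, with $\omega$ consisting of the mode, the numbering and the configurations assigned in Step 1.

In mode II, the sum of the errors is at most $b^h\max_{\tau\in\mathcal T}\operatorname{err}_{\ell-h}(\tau)$.

In mode I, apply (2) at each $v\in V_H$. The class $\mathcal T$ is closed under composition with maps $\Sigma\to\Sigma$. Functions of the indicator of even helper 1 belong to $\mathcal U$. The sum of the errors is therefore at most
$$
C_0b^H\max_{\tau\in\mathcal T}\operatorname{err}_{\ell-H-k}(\tau)
+4C_0\Gamma_H\max_{\tau\in\mathcal U}\operatorname{err}_{\ell-h}(\tau).
$$
Since $4C_0\Gamma_H\le1/4$, (3) holds with $C_1=C_0b^h$. ∎

### A.6 Proof of Theorem 2

Set $r=Jj_0$, and define
$$
\operatorname{cost}(\sigma)=\sup_{\ell\ge0}2^{\ell/h}\operatorname{err}_\ell(\sigma).
$$
Fix $\mathbf g$. Suppose that $\alpha\ge1$ bounds the cost of every function on $W$ that depends on at most $r$ coordinates. We show that every function on $W$ has cost $O(\alpha)$.

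Put $C_2=(2b)^{h'}$. Lemma 9, together with $\operatorname{err}\le1$ for $\ell<h'$, gives
$$
\operatorname{cost}(f)\le C_2\max\{1,\max_\tau\operatorname{cost}(\tau)\},\tag{6}
$$
with $\tau$ as in that lemma.

Define the *rank* of a nonempty small patch system to be $Jj+i$, where $j$ is its largest codimension and $i\in[J]$ is the number of its patches of that codimension. The empty system has rank zero. Put $C_3=4C_1C_2$.

**Claim.** *If $f$ has a small patch system of rank at most $\kappa$, then $\operatorname{err}_\ell(f)\le C_3^\kappa\alpha2^{-\ell/h}$ for all $\ell$.*

We induct on $\kappa$, and for fixed $\kappa$ on $\ell$. Functions of rank zero are constant and have no error. Let $\kappa\ge1$. For $\ell<h$ the bound exceeds 1. If all patches have codimension less than $j_0$, then $f$ depends on at most $Jj_0=r$ coordinates and has cost at most $\alpha$.

Otherwise, apply Lemma 10 to a patch of largest codimension. Consider a patch system of the kind that defines $\mathcal T$. Each of its small subfamilies has rank at most $\kappa-1$. By (6), functions in $\mathcal T$ have cost at most $C_2C_3^{\kappa-1}\alpha$. Functions in $\mathcal U$ have rank at most $\kappa$, so the inner induction applies to them at height $\ell-h$. Hence
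$$
\operatorname{err}_\ell(f)\le\Big(C_1C_2C_3^{\kappa-1}+\tfrac14C_3^\kappa\Big)\alpha\,2^{-(\ell-h)/h}=C_3^\kappa\alpha\,2^{-\ell/h}.
$$
This proves the claim.

Every function on $W$ has the patch system of all singletons, and no rank exceeds $J(2r+1)$. By (6), every function on $W$ has cost at most $C_4\alpha$, where $C_4=C_2C_3^{J(2r+1)}$.

Now take a circuit of depth $D$ for $F$, and regard its inputs as gates of depth zero. Functions of $r$ inputs have cost zero. A function of $r$ gates of depth at most $i$ has the form $f\circ\mathbf g$, where $\mathbf g$ lists $2r$ gates of depth at most $i-1$. By induction on $i$, its cost is at most $C_4^i$. In particular,
$$
\operatorname{err}_\ell\big(w\mapsto s_{F(w)}\big)\le C_4^D\,2^{-\ell/h}.
$$
For $c$ small and $D\le c\ell$, this is at most $2^{-\ell/(2h)}<1$. The corresponding sampler has $\chi^2\le2\cdot2^{-\ell/(2h)}$ on every input. After decreasing $c$, this is at most $N^{-2c}$ for all $\ell\ge1/c$. ∎

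## B Complete Proofs for the Lower Bounds

### B.1 Proof of Theorem 3

Choose $s_0,s_1$ with $\mathbb E_{s_1}g-\mathbb E_{s_0}g\ge2N^{-c}$. A circuit $F$ of depth at most $c\ell$ reads $n\le2^{c\ell}\le N$ bits. Let $G$ be its sampler from Theorem 2.

Total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac12N^{-c}$. So the probabilities $\Pr[g(G(w))=1]$ for inputs with $F(w)=1$ exceed those for inputs with $F(w)=0$ by at least $N^{-c}$.

Draw $O(N^{1+2c})$ independent copies $G_i$. By Hoeffding's inequality and a union bound over the $2^n$ inputs, with positive probability every empirical frequency is within $N^{-c}/3$ of its mean. Fix such copies. A threshold on $\sum_ig(G_i(w))$ then equals $F(w)$ for all $w$.

For a circuit of depth $O(\log n)$ we may take $\ell=O(\log n)$, so $N=\operatorname{poly}(n)$. Each bit of $e(G_i(w))$ has a circuit of constant size. This proves the last statement. ∎

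### B.2 Proof of Theorem 4

Take $r+2$ blocks $w^0,\dots,w^r,w'$ of $n$ bits each, and let
$$
F(w)=(-1)^{\sum_{j\le n}w^0_j\cdots w^r_j+\sum_{j\le n}w'_j}.
$$
This function is balanced and has circuit depth $\log_2n+O(1)$. Theorem 2 applies for some $n=N^{\Omega(1)}$. Let $G$ be the sampler, with root $s$ for $F=1$ and root $t$ for $F=-1$.

Cauchy–Schwarz gives $|\mathbb E_Qg-\mathbb E_Pg|\le\sqrt{\chi^2(Q\|P)\,\mathbb E_Pg^2}$. Averaging over uniform $w$,
$$
\mathbb E[yg(X)]\le\mathbb E_{G,w}[F(w)g(G(w))]+N^{-c}\sqrt{\mathbb E\,g(X)^2}.\tag{7}
$$
We bound the first term for each realization of $G$.

*The polynomial.* The function $g_0(e(G(w)))$ has degree at most $rN^{c'}$ in $w$. For $c'$ small this is less than $n$. Every monomial then misses a bit of $w'$ and is orthogonal to $F$.

*The neurons.* On its finite set of arguments, $\psi_j$ is a constant plus a combination of step functions. The absolute coefficients sum to at most its total variation.

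A threshold function of $qN$ bits has a representation with integer weights of size $2^{O(N\log N)}$ (Muroga, 1971). It is therefore the indicator of an interval, applied to an integer linear form modulo some $T=2^{O(N\log N)}$. The Fourier coefficients of an interval in $\mathbb Z_T$ have absolute sum $O(\log T)$.

It thus suffices, at the cost of a factor $O(N\log N)$, to consider products $\prod_v\xi_v(G_v(w))$ with $|\xi_v|=1$. Fix $w'$. Each factor reads at most $r$ bits, so it misses one of the blocks $w^0,\dots,w^r$. Following Babai, Nisan and Szegedy, apply Cauchy–Schwarz once for each block. This removes all the factors and gives
$$
\Big|\mathbb E\,F(w)\prod_v\xi_v(G_v(w))\Big|^{2^{r+1}}
\le\mathbb E\,(-1)^{\sum_j\prod_{i=0}^r(w_j^i+\tilde w_j^i)}=(1-2^{-r})^n,
$$
where $\tilde w$ is an independent copy of $w$.

So the first term of (7) is at most $\mathcal V(g)\,O(N\log N)\,e^{-\Omega(n)}$. For $c'$ small and $\ell$ large, this is at most $\frac12\mathcal V(g)e^{-N^{c'}}$. Writing $a=\sqrt{\mathbb E g^2}$,
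$$
\mathbb E(y-g)^2\ge1+a^2-2N^{-c}a-\mathcal V(g)e^{-N^{c'}}\ge1-N^{-2c}-\mathcal V(g)e^{-N^{c'}}.\qquad∎
$$

## C Complete Proof for One Neuron

*Checksums.* If (A2) fails, take a checksum at depth $\ell$ and symbols $s,t$ with $\phi(s)\ne\phi(t)$. After multiplying the checksum by an integer, we may assume $\phi(t)-\phi(s)\in[1/4,3/4]$. The neuron
$$
\tfrac12+\tfrac12\cos2\pi\Big(\sum_v\phi_v(X_v)-\phi(s)\Big)
$$
equals 1 under root $s$ and is at most $1/2$ under root $t$.

*The case $\rho>1$.* On row vectors of sum zero, define the positive semidefinite forms
$$
B_\ell(u,u')=\sum_{v\in V_\ell}\langle uM_v,u'M_v\rangle .
$$
Their spectral norms $a_\ell$ satisfy $a_\ell=\Theta(\Gamma_\ell)$. We have $B_\ell=T^\ell B_0$, where $(TB)(u,u')=\sum_{i\in[b]}B(uM_i,u'M_i)$.

The linear map $T$ preserves the semidefinite order and $B_0$ is the identity form. Hence $a_\ell=\|T^\ell\|$. By the Jordan form, $a_\ell=\Theta((\ell+1)^j\rho^\ell)$ for some integer $j\ge0$. Since $\rho>1$, it follows that $\sum_{i\le\ell}a_i=O(a_\ell)$.

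Choose $u=\delta_s-\delta_t$ with $\Delta:=B_\ell(u,u)=\Omega(a_\ell)$, and put $S=\sum_{v\in V_\ell}(uM_v)(X_v)$. Then $\mathbb E_sS-\mathbb E_tS=\Delta$.

For $v\in V_i$, let $f_v(x)$ be the mean of the part of $S$ below $v$, given symbol $x$ at $v$. Then
$$
(f_v(x)-f_v(x'))^2=B_{\ell-i}(uM_v,\delta_x-\delta_{x'})^2\le2a_{\ell-i}B_{\ell-i}(uM_v,uM_v).
$$
Reveal the tree level by level. Given one level, the sibling groups in the next are independent and have size $b$. Adding the variances of the martingale increments gives, under any root,
$$
\operatorname{Var}S\le2b\sum_{i=1}^\ell a_{\ell-i}\sum_{v\in V_i}B_{\ell-i}(uM_v,uM_v)=2b\Delta\sum_{i=1}^\ell a_{\ell-i}=O(\Delta^2).
$$

Shift and scale $S$ so that its means under $s$ and $t$ are 1 and 0. Its second moments are then at most a constant $C$, and
$$
\int_{\mathbb R}\big(P_s^\ell(S>\theta)-P_t^\ell(S>\theta)\big)\,d\theta=1 .
$$
The integrand is at most $C/\theta^2$, so the range $|\theta|>4C$ contributes at most $1/2$. Hence some step neuron $1[S>\theta]$ has advantage at least $1/(16C)$. This proves Theorem 1. ∎

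## D Complete Proof for Random Hierarchies

We prove Proposition 5, with all implied constants absolute. We may assume $m\ge q^2$. The tuples of any one symbol form a uniform $m$-subset of $\Sigma^b$. This subset can be coupled to contain $m$ independent uniform tuples.

*(A0).* Each entry of $M_1,\dots,M_b$ vanishes with probability at most $e^{-m/q}\le1/m$. So (A0) holds with $k=1$, except with probability $q^2b/m$.

*(A1).* Let $U$ be the matrix with all entries $1/q$. Each entry of $M_i$ has mean $1/q$ and variance at most $1/(qm)$. Since $uU=0$ for $u$ of sum zero,
$$
\rho\le\sum_{i=1}^b\|M_i-U\|_F^2 .
$$
The right side has expectation at most $bq/m$. It is less than 1 except with probability $bq/m$.

*(A2).* Let $\Lambda$ be the lattice of integer vectors in $\mathbb Z^{[b]\times\Sigma}$ that sum to zero at each position. Draw independent uniform tuples $Y_1,Y_2,\dots$, and follow the subgroup generated by the vectors $e(Y_j)-e(Y_1)$.

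While this subgroup is proper, some nontrivial character of $\Lambda$ vanishes on it. This character is given by a sum $\sum_i\phi_i(Y_i')$, evaluated on tuples $Y'$, with some $\phi_i$ nonconstant. A fresh tuple gives a value different from that of $Y_1$ with probability at least $1/q$, and it then enlarges the subgroup. While the rank is deficient, the same argument with a real linear functional shows that the rank increases with probability at least $1/q$.

The rank increases at most $bq$ times. At full rank, the index is at most $(2b)^{bq/2}$ by Hadamard's inequality, and each further enlargement at least halves it. The expected number of tuples needed to generate $\Lambda$ is therefore $O(q^2b\log b)$.

By Markov's inequality, the tuples of a fixed symbol generate $\Lambda$ in this way, except with probability $O(q^2b\log b/m)$. In that case, any sum of single-position functions that is constant on these tuples is constant everywhere. So there is no checksum at depth 1. ∎

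*Remark.* The Random Hierarchy Model is usually defined with a different rule at each level. Theorems 2–4 remain true if every level's rule has the three one-level properties just verified: positive matrices $M_i$, $\sum_i\|M_i-U\|_F^2<1$, and no checksum at depth 1. For fixed $q,b,m$ there are finitely many such rules, so $\Gamma_H\to0$ uniformly over all windows of $H$ consecutive levels. Each construction in Appendix A uses only a window of bounded length. It therefore suffices to take every constant to be the worst over finitely many windows.
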